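# Partial Acceleration at the Critical Adaptive Momentum Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Momentum Coefficient method of Rashidi et al. sets its momentum to $\mu(1+\beta\cos\phi_t)$, where $\phi_t$ is the angle between the negative gradient and the previous update. Its published guarantee is of order $1/T$ and requires $\mu(1+\beta)<1$. We study the lookahead version, AMoC-N, at the excluded value $\mu(1+\beta)=1$ and show that the angle alone produces acceleration. On every smooth convex function, the last iterate has error $O(T^{-6/5})$. Under quadratic growth with condition number $\kappa$, the same parameters reduce the error by a factor $\varepsilon$ in $O(\kappa^{5/6}\log(1/\varepsilon))$ steps. The acceleration is only partial. On quadratics the worst-case exponent is exactly $5/3$, and on general convex functions it is at most $4/3$.

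**Keywords:** Adaptive Momentum · Acceleration · Convex Optimization · Lower Bounds

## 1 Introduction

Accelerated methods need a momentum coefficient close to one. How close is usually decided by an iteration counter [9] or a strong convexity constant. Some such input is necessary for methods that do not adapt to the objective: with constant coefficients, they cannot beat the rate $1/T$ on smooth convex functions [3].

Rashidi, Ahmadi, An and Wang [11] let the trajectory choose the coefficient through a single cosine. They prove a $1/T$ rate for averaged iterates when $\mu(1+\beta)<1$ and $\beta$ is small enough for the horizon. They give no guarantee for their lookahead version, AMoC-N. Two of their three convex experiments run it at $\mu(1+\beta)=0.99$. This raises a question: *at the endpoint $\mu(1+\beta)=1$, can the cosine do the work of a momentum schedule?*

We show that it does part of that work. The worst-case errors after $T$ steps are as follows.

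| Parameters and objectives | Upper bound | Lower bound |
|---|---|---|
| $\mu(1+\beta)=1$, smooth convex | $T^{-6/5}$ | $T^{-4/3}$ |
| $\mu(1+\beta)=1$, convex quadratic | $T^{-5/3}\log^2T$ | $T^{-5/3}$ |

The method uses no counter, restart, function value or curvature estimate. To our knowledge, no published guarantee improves on the exponent $1$ for a method whose momentum is a fixed function of this angle. We do not determine the exact exponent for general convex functions.

Sections 2 and 3 describe the method and its critical setting. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 presents the hard instances. All proofs are in Appendix A.

## 2 Background

Let $f$ be a convex function on a Euclidean space, with $L$-Lipschitz gradient, a minimizer $\theta^*$ and minimum $f^*$. Write $|u|$ for the norm and $\bar u=u/|u|$, with $\bar 0=0$.

**AMoC-N.** Starting from $\theta_1$ and $d_1=0$, the method of [11] computes

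$$
\begin{aligned}
y_t&=\theta_t+\mu d_t, & g_t&=\nabla f(y_t), & \cos\phi_t&=-\bar g_t\cdot\bar d_t,\\
\gamma_t&=\mu(1+\beta\cos\phi_t), & d_{t+1}&=\gamma_td_t-\epsilon g_t, & \theta_{t+1}&=\theta_t+d_{t+1}.
\end{aligned}
\tag{1}
$$

**Below the endpoint.** If $\mu(1+\beta)<1$, there is no acceleration. On the Huber function with $f'(\theta)=\max(-1,\min(1,L\theta))$, each update has length at most $\epsilon/(1-\mu(1+\beta))$. Starting at distance $R=CT$, with $C$ large, therefore leaves an error of order $R\asymp R^2/T$.

## 3 The Critical Coefficient

Throughout the rest of the paper we assume

$$0<\beta\le\tfrac13,\qquad \mu=\frac1{1+\beta},\qquad 0<\epsilon\le\frac1{2L}.$$

Outside the theorem statements we replace $f$ by $\epsilon f$, so that $\epsilon=1$ and $L\le1/2$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ stand for positive constants depending only on $\beta$, unless stated otherwise.

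Put $b=1-\mu\le1/4$. The *friction* $\alpha_t=1-\gamma_t$ satisfies

$$\alpha_t=b(1-\cos\phi_t)\in[0,2b],\qquad |\bar g_t+\bar d_t|^2\le 2\alpha_t/b, \tag{2}$$

with equality in the second relation when $g_t,d_t\ne0$. We measure progress by the energy

$$E_t=f(x_t)+\tfrac12|d_t|^2,\qquad x_t=y_t-d_t.$$

Informally, friction vanishes when the update is aligned with the negative gradient, and $n$ nearly frictionless steps travel as far as $n^2$ gradient steps. The task is to limit how often a convex function can disturb this alignment before its slope falls.

## 4 Convergence Analysis

The analysis follows the method while its gradient stays above a given size.

**Definition.** *For $G>0$ and $S\ge1$, a $(G,S)$-stage is an interval of steps $p\le t<q$ on which $|g_t|\ge G/2$, with $|g_p|\le G$ and $E_p-f^*\le SG^2$.*

Energy dissipation alone bounds the length of a stage by $O(S)$. Our main estimate improves this bound.

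**Lemma 1.** *A $(G,S)$-stage has length at most $CS^{5/6}$. If $f$ is quadratic, its length is at most $CS^{3/5}\log^{6/5}(2S)$.*

*Proof.* Appendices A.3 and A.4.

The lemma yields dimension-free rates for the last iterate, with no boundedness assumption on the level sets. We say that $f$ has *quadratic growth* $\nu\in(0,L]$ if $f(\theta)-f^*\ge\frac\nu2\operatorname{dist}(\theta,\arg\min f)^2$ for all $\theta$. Every $\nu$-strongly convex function has this property.

**Theorem 1.** *For every $T\ge1$,*

$$f(\theta_T)-f^*\le \frac{C|\theta_1-\theta^*|^2}{\epsilon\,T^{6/5}}.$$

*If $f$ has quadratic growth $\nu$, then also*

$$f(\theta_T)-f^*\le C\exp\big(-c(\epsilon\nu)^{5/6}T\big)\,(f(\theta_1)-f^*).$$

**Theorem 2.** *If $f$ is quadratic, then for every $T\ge1$,*

$$f(\theta_T)-f^*\le \frac{C|\theta_1-\theta^*|^2\log^2(2T)}{\epsilon\,T^{5/3}}.$$

*Proof of Theorems 1 and 2.* Appendix A.5.

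The next result shows that the exponent in Theorem 2 is exact, and that quadratics are not the worst case.

**Theorem 3.** *There is $c>0$, depending only on $\beta$ and $\epsilon L$, such that for every $T\ge1$ the following hold for suitable starting points $\theta_1\neq\theta^*$.*

*(a) Some $L$-smooth strictly convex quadratic in two variables has $f(\theta_T)-f^*\ge c|\theta_1-\theta^*|^2/(\epsilon T^{5/3})$.*

*(b) Some $L$-smooth convex function in $O(T^{2/3})$ variables, with a unique minimizer, has $f(\theta_T)-f^*\ge c|\theta_1-\theta^*|^2/(\epsilon T^{4/3})$.*

*Proof.* Appendix A.6.

## 5 Related Work

### 5.1 Direction-Based Rules

Apart from [11], the closest method is the gradient restart of O'Donoghue and Candès [10], which combines Nesterov's counter with the sign of a similar inner product. Su, Boyd and Candès [12] prove linear convergence of a speed restart in continuous time. Bao et al. [5] show that gradient restart may never trigger on a strongly convex function, and that its continuous model need not converge linearly.

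### 5.2 Feedback Momentum

Attouch, Boţ and Csetnek [4] study damping as a feedback control. Maier, Castera and Ochs [8] obtain nearly optimal continuous-time rates for bounded trajectories, using $f^*$. Barré, Taylor and d'Aspremont [6] also use $f^*$ and obtain a $\kappa^{3/4}$ dependence. Methods with more internal state attain optimal rates without knowing the growth constant [7]. Our bounds are slower than these, but need only one angle per step.

### 5.3 Proof Techniques

Our basic energy is a variant of the one used in [6] for arbitrary momentum in $[0,1]$. Differentiating the squared distance to a reference point is classical for inertial systems [1]. Averaged affine minorants go back at least to Wolfe [13], and our comparison with gradient flow is in the spirit of energy–dissipation estimates [2]. The new ingredients are a confinement estimate derived from the angle and a potential that switches between two forms.

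## 6 Hard Instances

**A slowly turning gradient.** For Theorem 3(a), start at $(1,1)$ on

$$f(\theta)=\tfrac\lambda2\big(\theta_{(1)}^2+2\theta_{(2)}^2\big),\qquad \lambda\asymp T^{-5/3}. \tag{3}$$

A velocity that remembers $\tau$ gradients lags behind the current gradient by an angle of order $\lambda\tau^2$. The resulting friction keeps $\tau$ below $C\lambda^{-2/5}$.

**A sequence of walls.** For Theorem 3(b), start at $0$ on

$$f(\theta)=\sum_{j=1}^{2K^2}\psi\big(\theta_{(j)}-j\delta K^2\big),\qquad \psi(s)=-s+\tfrac L2\max(s,0)^2, \tag{4}$$

where $K\asymp T^{1/3}$ and $\delta$ is a small constant. The coordinates meet their walls one at a time. Once the memory reaches $K$, each collision removes a fixed fraction of the momentum of every coordinate.

## 7 Conclusions

At $\mu(1+\beta)=1$, AMoC-N is polynomially faster in the worst case than any constant-coefficient momentum method, and polynomially slower than Nesterov's method. Its exponent is $5/3$ on quadratics and lies in $[6/5,4/3]$ on smooth convex functions. Closing that interval remains open. We have not optimized the constants, and the results assume exact gradients.

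## A Proofs

### A.1 Basic Inequalities

Put $e_t=d_{t+1}-d_t=-\alpha_td_t-g_t$. From (1),

$$x_{t+1}=y_t+\mu e_t,\qquad y_{t+1}=x_{t+1}+d_{t+1}=y_t-\frac{\mu}{\gamma_t}g_t+\chi_td_{t+1}, \tag{5}$$

where $\chi_t=1-\mu\alpha_t/\gamma_t\in[\frac14,1]$ and $\mu/\gamma_t\in[\frac34,\frac32]$.

**Lemma 2.** *Let $F$ have $\frac12$-Lipschitz gradient. For any $y,v$ and $\alpha\in[0,2b]$, put $h=\nabla F(y)$ and $e=-\alpha v-h$. Then*

$$F(y+\mu e)+\tfrac12|v+e|^2\le F(y)-h\cdot v+\tfrac12|v|^2-\tfrac1{128}\big(\alpha|v|^2+|h|^2\big).$$

*Proof.* By smoothness, $F(y)-h\cdot v+\frac12|v|^2$ exceeds the left side by at least

$$\alpha|v|^2+\mu\alpha\,v\cdot e+\big(\mu-\tfrac12-\tfrac{\mu^2}4\big)|e|^2.$$

The last coefficient is at least $7/64$. Also $\mu\alpha|v||e|\le\frac34\alpha|v|^2+\frac13\mu^2\alpha|e|^2$ and $\mu^2\alpha\le9/32$. The excess is therefore at least $\frac14\alpha|v|^2+\frac1{64}|e|^2$. Finally, $|h|^2\le2|e|^2+\alpha|v|^2$. ∎

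Let $D_t=\alpha_t|d_t|^2+|g_t|^2$. Lemma 2 and convexity give the first inequality below, and expanding $|d_t+e_t|^2$ gives the second:

$$E_{t+1}\le E_t-D_t/128,\qquad \tfrac12|d_t|^2-\tfrac12|d_{t+1}|^2\le\alpha_t|d_t|^2+g_t\cdot d_t. \tag{6}$$

By (2), $|g_t||d_t|+g_t\cdot d_t=\alpha_t|g_t||d_t|/b\lesssim D_t$. Hence

$$|g_t||d_t|+\tfrac12|d_t|^2-\tfrac12|d_{t+1}|^2\le CD_t,\qquad \sum_{t=p}^{q-1}\big(D_t+|g_t||d_t|\big)\lesssim E_p-f(x_q). \tag{7}$$

For a reference point $w$, put $\mathcal E_t=E_t-f(w)$, $m_t=(y_t-w)\cdot d_t$ and $\sigma_t=|d_t|+|d_{t+1}|$. Then

$$m_{t+1}=\gamma_tm_t-g_t\cdot(y_t-w)+(y_{t+1}-y_t)\cdot d_{t+1}\le\gamma_tm_t-\mathcal E_{t+1}+4\sigma_t^2. \tag{8}$$

Here we used convexity, $|g_t|,|e_t|\le\sigma_t$, and $f(x_{t+1})\le f(y_t)+\frac54\sigma_t^2$.

Inequalities (6) and (8) hold for any sequence $\alpha_t\in[0,2b]$. If $f$ splits over orthogonal subspaces, they therefore hold for each summand.

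### A.2 Confinement and Blocks

**Lemma 3.** *Suppose $f(x_t),f(y_t)\ge f(w)$ for $p\le t\le q$, and let $R=|x_p-w|+\sqrt{\mathcal E_p}$. Then for $p\le t\le q$,*

$$|y_t-w|\lesssim R,\qquad \sum_{s=t}^q|d_s|^3\lesssim R\,\mathcal E_t,\qquad \mathcal E_t\lesssim R|g_t|+|d_t|^2. \tag{9}$$

*If also $|g_t|\ge G/2$ throughout, then $q-p\lesssim1+R/G$.*

*Proof.* Let $r=R+\max_t|y_t-w|$, and note that $|d_t|^2\le2\mathcal E_t\le2R^2$. By (5),

$$|d_{t+1}|m_{t+1}-|d_t|m_t\ge|d_{t+1}|^3-Cr\sigma_t|e_t|.$$

Since $\sigma_t|e_t|\lesssim D_t+|g_t||d_t|$, summing and using (7) gives $\sum_{s=t}^q|d_s|^3\lesssim r\mathcal E_t$.

Fix $\eta=2^{-j}\mathcal E_p$ with $j\ge0$. Let $I$ be the interval on which $\eta/2<\mathcal E_t\le\eta$, and write $m^+=\max(m,0)$. For $t,t+1\in I$, (8) implies

$$m_{t+1}^+\le m_t^+-\tfrac\eta4\mathbf 1[m_{t+1}>0]+16\sigma_t^3/\sqrt\eta.$$

On $I$ we have $m_t\le r\sqrt{2\eta}$. Summing shows that $m_t>0$ at no more than $Cr/\sqrt\eta$ times in $I$.

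Convexity gives $g_t\cdot(y_t-w)\ge0$, so by (2),

$$m_t\le|d_t|\,(y_t-w)\cdot(\bar d_t+\bar g_t)\lesssim r\sqrt{\alpha_t}\,|d_t|.$$

As $\sum_I\alpha_t|d_t|^2\lesssim\eta$, Cauchy–Schwarz yields $\sum_Im_t^+\lesssim r^{3/2}\eta^{1/4}$. Summing over $j$ gives $\sum_tm_t^+\lesssim r^{3/2}R^{1/2}$. Moreover, (5) gives

$$|y_{t+1}-w|^2\le|y_t-w|^2+\tfrac94|g_t|^2+2m_{t+1}^+.$$

Thus $r^2\lesssim R^2+r^{3/2}R^{1/2}$, so $r\lesssim R$. This proves the first two bounds in (9). The third follows from $f(y_t)-f(w)\le|g_t||y_t-w|$ and smoothness.

For the duration, let $u_t=|g_t|(|g_t|+|d_t|)\ge G^2/4$ and $U_t=\sum_{s=t}^{q-1}u_s\lesssim\mathcal E_t$. By (9), each step has $u_t\gtrsim G\sqrt{U_t}$ or $u_t\gtrsim U_t^2/R^2$.

- A step of the first kind lowers $\sqrt U$ by $cG$, so there are $O(R/G)$ of them.
- A step of the second kind raises $1/U$ by $c/R^2$, so $O(1+R/G)$ of them have $U_t>RG$.
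- At most $4R/G$ steps have $U_t\le RG$. ∎

Now divide a $(G,S)$-stage into consecutive *blocks*, closing a block as soon as its total friction reaches $b/2$. Only the last block can be incomplete. A complete block has total friction at most $1$ and $\prod\gamma_t\le e^{-b/2}$.

Before the final step of a block, $\cos\phi_t>1/2$ and the product of the $\gamma_t$ is at least $7/8$. There $|d_{t+1}|\ge\gamma_t|d_t|+G/4$, so the $i$-th step of the block has $|d_t|\ge(i-1)G/5$. By (7), the block lengths $n_k$ satisfy

$$\sum_kn_k^2\lesssim S. \tag{10}$$

**Lemma 4.** *On a complete block, suppose $\tau_t\ge1$, $\tau_{t+1}=\gamma_t\tau_t+1$, $|g_t|\ge Q>0$ and $|g_t+d_t/\tau_t|\le H_t+V_t/\tau_t$, with $H_t,V_t\ge0$. Then $\sum(H_t^2+\alpha_tV_t^2)\gtrsim Q^2$.*

*Proof.* We have $\sqrt{\alpha_t}\lesssim|g_t+d_t/\tau_t|/|g_t|$. This is clear if $d_t=0$, and otherwise follows from (2) and $|\bar u-\bar v|\le2|u-v|/|u|$. At the $i$-th step $\tau_t\ge7i/8$, so $\alpha_t\lesssim\sqrt{\alpha_t}(H_t+V_t/i)/Q$. Sum over the block and apply Cauchy–Schwarz, using $b/2\le\sum\alpha_t\le1$ and $\sum i^{-2}<2$. ∎

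### A.3 Lemma 1 for Convex Functions

By (10) and Cauchy–Schwarz, it suffices to show that a stage has $O(S^{2/3})$ blocks. We choose large constants $B,C_0,A,C_1$, in that order, and put

$$K=(C_1S)^{1/3},\qquad\Lambda=AK^2.$$

In each estimate below, the implied constants are independent of those not yet chosen.

**The potential.** We maintain an affine function $\ell\le f$ with slope $a$. At the current time $t$ we drop subscripts and write

$$F=f-\ell\ge0,\qquad h=g-a,\qquad r=|d|/|g|.$$

Since $|d|\le\sqrt{2S}\,G$, we have $r\le\Lambda$. To *mix with weight* $\rho\in[0,1]$ is to replace $\ell$ by $(1-\rho)\ell+\rho\ell_y$, where $\ell_y$ is the tangent of $f$ at $y$. Mixing does not increase $F(y)$, and it changes $\frac\Lambda2|a|^2$ by $\rho\Lambda\,a\cdot h+\frac12\rho^2\Lambda|h|^2$.

The potential has two modes, which belong to the analysis and do not affect the algorithm. In *flow mode* we keep a point $z=y-\chi d$, with $\chi\in[0,1]$, and set

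$$\Phi=F(z)+\tfrac\Lambda2|a|^2+BG|d|.$$

In *inertial mode* we keep numbers $\tau\ge1$, $\xi$ and $P\ge0$ such that

$$\tau/4\le\tau+\xi\le2\tau,\qquad F(y)\le P+h\cdot(d-\xi a), \tag{11}$$

and set

$$\Phi=P+\tfrac\Lambda2|a|^2+\tfrac12|v|^2,\qquad v=d+\tau a.$$

Start in flow mode with $z=y_p$ and $\ell=\ell_{y_p}$. Then $\Phi\le(\Lambda/2+B\sqrt{2S})G^2$. We prove by induction over the moves below that $\Phi\le\Lambda G^2$. This bound implies $|a|\le\sqrt2G$ and $|h|\le4|g|$. Primes denote values after a move.

In flow mode, define

$$M=|g|+|d|\big(\alpha+|h|^2/|g|^2\big).$$

If $M\le C_0G$ and $|d|\le KG/8$, we enter inertial mode. Otherwise we make one of the next two moves.

**Downhill move ($g\cdot d\le0$).** Mix with weight $\rho=\chi r/\Lambda$ if $|g|\le4|a|$, and with $\rho=0$ otherwise. Advance one step and put $z'=y-(\mu/\gamma)g$, so that $\chi'\ge1/4$ by (5).

We have $F(y)\le F(z)+\chi h\cdot d$, $f(z')\le f(y)-|g|^2/2$, $|a'|\le8G$ and $|d'|\le\gamma|d|+|g|$. Therefore

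$$\Phi'-\Phi\le X-\tfrac12|g|^2+(12+B)G|g|-BG\alpha|d|,$$

where $X=\chi h\cdot d+\rho\Lambda\,a\cdot h+\frac12\rho^2\Lambda|h|^2$. We claim that

$$X\le-c\chi G|d|\,|h|^2/|g|^2+CG\alpha|d|.$$

If $|g|\le4|a|$, then $d+rg=|d|(\bar d+\bar g)$ and (2) give

$$X\le\chi\big[h\cdot(d+rg)-\tfrac r2|h|^2\big]\le-\tfrac14\chi r|h|^2+C\alpha|d||g|,$$

which suffices because $G/2\le|g|\le8G$. If $|g|>4|a|$ and $\cos\phi\ge1/2$, then $X\le-\chi|g||d|/4$. In the remaining case, $\alpha\ge b/2$ and $X\le|a||d|$. This proves the claim.

For large $B$ we obtain, with $c_0\le1$ and $C_B$ depending on $B$,

$$\Phi'-\Phi\le-G^2-c_0\chi GM+C_BG^2. \tag{12}$$

**Uphill move ($g\cdot d>0$).** Here $\alpha>b$ and $f(y)-g\cdot d\le f(z)$. Lemma 2 gives

$$E_{t+1}\le f(z)+\tfrac12|d|^2-D_t/128. \tag{13}$$

Let $s>t$ be the first time at which $\min(f(x_s),f(y_s))<f(z)$, or $s=q$ if there is no such time before $q$. We claim that

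$$|y_{s-1}-z|\lesssim|d|,\qquad s-t\lesssim1+|d|/G.$$

This is clear if $s=t+1$. Otherwise $E_{t+1}\ge f(z)$, so (13) forces $|g|\lesssim|d|$. Lemma 3 then applies on $[t+1,s-1]$ with $w=z$ and $R\lesssim|d|$, and proves the claim.

If $s=q$, stop and discard these final $O(\sqrt S)$ steps. Otherwise advance to time $s$, keep $\ell$, and let $z'$ be whichever of $x_s,y_s$ has the smaller value. Put $\delta=f(z)-f(z')>0$. By (6) and (13),

$$\tfrac12|d_s|^2+\tfrac1{128}\sum_{i=t}^{s-1}D_i\le\tfrac12|d|^2+\delta.$$

Thus $|d_s|\le(1-c)|d|+\sqrt{2\delta}$ and $|g|+|e_{s-1}|\lesssim|d|+\sqrt\delta$. It follows that $|z'-z|+M\lesssim|d|+\sqrt\delta$, and

$$\Phi'-\Phi+GM+(s-t)G^2\le-\delta+(C+2B)G\sqrt\delta+(C-cB)G|d|+CG^2.$$

For large $B$, after enlarging $C_B$,

$$\Phi'-\Phi\le-(s-t)G^2-GM+C_BG^2. \tag{14}$$

**Total cost of flow moves.** Fix $B$ and take $C_0=4C_B/c_0$. A downhill move with $\chi<1/4$ is either the first move or follows an uphill move. In the latter case, charge its term $C_BG^2$ to that uphill move.

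If $M>C_0G$, the negative term in $M$ pays all charges of an uphill move, or of a downhill move with $\chi\ge1/4$. If $M\le C_0G$, a flow move is made only when $|d|>KG/8$. By (7), this happens $O(S/K)$ times. So flow moves lower $\Phi$ by $G^2$ per step, up to a total error of $O(1+S/K)G^2$.

**Inertial move ($\tau\le K$).** Mix with weight $\rho=\frac12(\tau+\xi)/\Lambda$ if $a\cdot h\ge0$, and $\rho=\frac32(\tau+\xi)/\Lambda$ otherwise. Advance one step, with

$$\tau'=\gamma\tau+1,\qquad\xi'=\mu(1-\alpha\tau),\qquad P'=F'(x_{t+1}+\xi'a').$$

Condition (11) persists, by convexity and $-\frac34\tau'\le\xi'\le1$.

Apply Lemma 2 to $F'$ at $y$, with velocity $v_1=d+\tau a'=v+\rho\tau h$. The gradient is $(1-\rho)h$, and the increment is $e_t+(1-\alpha\tau)a'$. The left side of that lemma is therefore $P'+\frac12|v'|^2$. Using (11), and writing $\omega=\rho(1+\tau)$, we get

$$
\begin{aligned}
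\Phi'-\Phi\le{}&(\rho\Lambda-\tau-\xi)\,a\cdot h+\omega\,h\cdot v+\tfrac12\rho^2(\Lambda+\tau^2)|h|^2\\
&-\tfrac1{128}\big(\alpha|v_1|^2+(1-\rho)^2|h|^2\big).
\end{aligned}
$$

Here $\omega\le6\tau/(AK)\le6/A$ and $\rho^2\Lambda\le9/A$. For large $A$,

$$\Phi'-\Phi\le-\tfrac\tau8|a\cdot h|+\omega\,h\cdot v-c\big(\alpha|v|^2+|h|^2\big).$$

If $\cos\phi\le1/2$, then $\alpha\ge b/2$ and the last term absorbs $\omega\,h\cdot v$. Otherwise

$$h\cdot d\le r|a\cdot h|+C\alpha|d||a|.$$

Indeed, $h\cdot d\le0$ when $|g|\ge2|a|$. When $|g|<2|a|$, use $h\cdot d=h\cdot(d+rg)-r|h|^2-r\,a\cdot h$ and (2).

The bound on $\Phi$ gives $r\le2(|v|+\tau|a|)/G\le6\sqrt A\,K$, so $\omega(r+\tau)\le\tau/8$ for large $A$. Also $\tau|a|\le|d|+|v|$. Consequently

$$\omega\,h\cdot v\le\tfrac\tau8|a\cdot h|+\frac{C}{AK}\,\alpha\big(|d|^2+|v|^2\big).$$

Fixing $A$ large enough, we have in all cases

$$\Phi'-\Phi\le-c\big(\alpha|v|^2+|h|^2\big)+D_t/K. \tag{15}$$

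By (7), the terms $D_t/K$ sum to $O(S/K)G^2$.

**Changing modes.** To enter inertial mode, put $\tau=1+r\le K/2$, $\xi=0$ and $P=F(z)+|h||d|$. Then (11) holds. Since $v=|d|(\bar d+\bar g)-rh+a$, we have $|v|^2\lesssim|d|M+G^2$. Entry thus raises $\Phi$ by $O(KG^2)$.

We leave inertial mode as soon as $\tau>K$, and put $z=x$. The last step increased $\tau$, so $0<\xi\le1$. Since $F\ge0$ is $\frac12$-smooth, $|\nabla F|^2\le F$, and hence $F(x)\le P+\sqrt P|a|+|a|^2$. Also $|d|\le|v|+\tau|a|\lesssim KG$. Exit therefore raises $\Phi$ by $O(KG^2)$ as well.

In a completed inertial phase, $\tau$ rises from at most $K/2$ to more than $K$. Each complete block contracts the recursion for $\tau$ by $e^{-b/2}$. So this rise is at most $C$ times the longest overlap of the phase with a block. The overlaps are disjoint subintervals of blocks, and (10) shows that there are $O(1+S/K^2)$ phases.

**Conclusion.** At every point of the construction,

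$$\Phi\le\tfrac12\Lambda G^2+C\big(\sqrt S+K+S/K\big)G^2,$$

with $C$ independent of $C_1$. For large $C_1$ this is at most $\Lambda G^2$, which completes the induction.

Since $\Phi\ge0$, (12), (14) and (15) show that $O(\Lambda)$ steps are spent in flow mode, and that $\sum(\alpha|v|^2+|h|^2)\lesssim\Lambda G^2$ over the inertial steps. As $g+d/\tau=h+v/\tau$, Lemma 4 shows that each complete block inside an inertial phase contributes at least $cG^2$ to this sum. Every other complete block contains a flow step, a discarded step or a change of mode. There are therefore $O(\Lambda)=O(S^{2/3})$ blocks. ∎

### A.4 Lemma 1 for Quadratics

Assume $\theta^*=0$ and $f^*=0$. We choose a small constant $c_1$, then a large constant $C_2$, and put $J=\lceil C_2\log(2S)\rceil$.

Call block $k$ *good* if blocks $k-2J,\dots,k+1$ exist, are complete, and have total length at most $8Jn_k$. Blocks that fail only the length condition cover at most a fraction $(2J+2)/(8J)\le1/2$ of the stage. At most $2J+2$ other blocks are not good, and by (10) they cover $O(\sqrt{JS})$ steps.

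We will show that, for each power of two $K$, there are $O(J^3\sqrt K)$ good blocks with $K\le n_k<2K$. Together with (10), this gives

$$q-p\lesssim\sqrt{JS}+\sum_K\min\big(J^3K^{3/2},S/K\big)\lesssim S^{3/5}J^{6/5}.$$

Fix $K\lesssim\sqrt S$, and put $W=16JK$ and $\lambda=c_1/(W^2\sqrt K)$. Superscripts $\mathrm{hi}$ and $\mathrm{lo}$ denote the components on Hessian eigenvalues $\ge\lambda$ and $<\lambda$. Take a good block $k$ of this size. Let $I$ be the union of blocks $k-1,k,k+1$. Let $E^0$ be the value of $E^{\rm hi}$ at the start of $I$, and let $\Delta$ be its decrease across $I$.

**The low gradient is almost constant.** Let $t_0$ and $t_1$ be the first steps of blocks $k-2J$ and $k-J$, and let $t_2$ be the last step of $I$. Put

$$a=g^{\rm lo}_{t_2},\qquad Q=|a|+G,\qquad\pi_t=\prod_{t\le i<t_1}\gamma_i,\qquad X=\max_{t_0\le t\le t_2}\pi_t|d^{\rm lo}_t|.$$

The weights $\pi_t$ are nondecreasing, so (5) gives $\pi_t|g_t^{\rm lo}-a|\le3\lambda WX$. The velocity recursion then gives

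$$X\le e^{-bJ/2}\sqrt{2S}\,G+W|a|+6\lambda W^2X.$$

Thus $X\le2WQ$, and $|g_t^{\rm lo}-a|\le6c_1Q/\sqrt K$ on $[t_1,t_2]$. In particular, $|g_t|\gtrsim Q$ there.

Put $\tau_{t_1}=1$ and $\tau_{t+1}=\gamma_t\tau_t+1$. On block $k$, for large $C_2$,

$$|d_t^{\rm lo}+\tau_ta|\le3WQe^{-bJ/2}+6c_1\tau_tQ/\sqrt K\le7c_1\tau_tQ/\sqrt K.$$

Apply Lemma 4 with $H_t=|g_t^{\rm hi}|+13c_1Q/\sqrt K$ and $V_t=|d_t^{\rm hi}|$. For small $c_1$, it combines with (6) to give

$$\Delta\gtrsim Q^2\ge G^2,\qquad\text{and hence}\qquad\sum_I|g_t|^2\lesssim\Delta+WQ^2\lesssim W\Delta.$$

**The high energy contracts.** By (6), blocks $k-1$ and $k+1$ contain times $t_-$ and $t_+$ at which $|d^{\rm hi}|^2\lesssim\Delta$. Since $\bar d\cdot d^{\rm hi}\ge0$,

$$g^{\rm hi}\cdot d^{\rm hi}\le|g|\,(\bar g+\bar d)\cdot d^{\rm hi}\lesssim|g|\sqrt\alpha\,|d^{\rm hi}|.$$

Sum the second inequality in (6) for the high component from $t$ to $t_+-1$. Cauchy–Schwarz gives $|d_t^{\rm hi}|^2\lesssim\sqrt W\Delta$ on $[t_-,t_+]$.

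Now sum (8) for the high component over $t_-\le t<t_+$, with $w=0$. We have $|y_t^{\rm hi}|\lesssim\sqrt{E^0/\lambda}$, $\sum_I\alpha_t|d_t^{\rm hi}|\lesssim\sqrt\Delta$ and $t_+-t_-\ge K$. Therefore

$$E^0-\Delta\lesssim K^{-1}\sqrt{E^0\Delta/\lambda}+\sqrt W\Delta,\qquad\text{so}\qquad E^0\lesssim J^2\sqrt K\,\Delta.$$

Across $I$, the nonincreasing sequence $E^{\rm hi}$ thus shrinks by a factor $1-c/(J^2\sqrt K)$, starting from a value between $cG^2$ and $SG^2$. Taking every third good block of this size makes the intervals $I$ disjoint. There are therefore $O(J^3\sqrt K)$ such blocks. ∎

### A.5 Theorems 1 and 2

Let $\Psi(S)=S^{5/6}$, or $\Psi(S)=S^{3/5}\log^{6/5}(2S)$ for quadratics. Lemma 3, applied from time $1$ with $w=\theta^*$, gives (9) at all times with $R\lesssim|\theta_1-\theta^*|$.

Fix $p$ with $\eta=\mathcal E_p>0$, and put $S=R^2/\eta\ge1$. We claim that $\mathcal E$ falls to $(1-c)\eta$ within $O(\Psi(S))$ steps.

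Let $G_j=2^jc_2\eta/R$, where $c_2$ is a small constant. Let $t_j\ge p$ be the first time at which $|g_t|\le G_j$. By (6), $t_j=p$ once $G_j^2\ge128\eta$. Each nonempty interval $[t_j,t_{j-1})$ is therefore a $(G_j,O(4^{-j}S))$-stage. Lemma 1 gives $t_0-p\lesssim\Psi(S)$.

At time $t_0$, (9) gives $\mathcal E_{t_0}\le\eta/4+C|d_{t_0}|^2$. So either $\mathcal E_{t_0}\le\eta/2$ or $|d_{t_0}|^2\gtrsim\eta$. In the second case, the cubic bound in (9) forces the speed to halve within $O(\sqrt S)$ further steps. By (7) and (6), the energy then drops by $c\eta$. This proves the claim.

Summing over geometrically decreasing energy levels gives $T\lesssim\Psi(R^2/\mathcal E_T)$ whenever $\mathcal E_T>0$. Since $\theta_T=x_T+bd_T$, smoothness gives $f(\theta_T)-f^*\lesssim\mathcal E_T$. Both polynomial rates follow.

Under quadratic growth, apply Lemma 3 from time $p$ instead, with $w$ the minimizer nearest to $x_p$. Then $R^2\lesssim\eta/\nu$, so the energy gap contracts by a fixed factor every $O(\nu^{-5/6})$ steps. Undoing the scaling by $\epsilon$ completes the proof. ∎

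### A.6 Theorem 3

Here constants may also depend on the normalized $L$. Put $\tau_1=0$ and $\tau_{t+1}=\tau_t+1-\alpha_t\tau_t$. Then $-d_t$ is a combination of $g_1,\dots,g_{t-1}$ with weights in $(0,1]$ that sum to $\tau_t$. By (5), $y_t-y_{t+1}$ is a nonnegative combination of $g_1,\dots,g_t$ with total weight

$$\Omega_t\in[\tau_{t+1}/4,\,3\tau_{t+1}].$$

**(a)** Use (3). Let $t^*$ be the first time that $y_t$ leaves $[0.9,1]^2$, and put $\varrho_t=y_{t,2}/y_{t,1}$. Before $t^*$, the first coordinate loses a fraction at most $\lambda\Omega_t/0.9$ per step, and the second a fraction at least $1.8\lambda\Omega_t$. Hence $\varrho_t-\varrho_{t+1}\gtrsim\lambda\tau_{t+1}$ for $t+1<t^*$.

Let $1<t<t^*$. The ratio $d_{t,2}/d_{t,1}$ is a weighted average of the numbers $2\varrho_s$ with $s<t$, whereas $g_{t,2}/g_{t,1}=2\varrho_t$. A fixed fraction of the weight lies on indices with $t-s\ge\tau_t/2$. For these, $\varrho_s-\varrho_t\gtrsim\lambda\tau_t^2$, because $\tau_i\ge\tau_t-(t-i)$. Both ratios are bounded, so

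$$\phi_t\gtrsim\lambda\tau_t^2,\qquad\alpha_t\gtrsim\lambda^2\tau_t^4.$$

The recursion for $\tau$ now gives $\tau_t\lesssim\lambda^{-2/5}$ up to time $t^*$. Each step has length $O(\lambda^{3/5})$, so $t^*\gtrsim\lambda^{-3/5}$.

Choose $\lambda=cT^{-5/3}$ with $c$ so small that $t^*>T$ and $2\lambda\le L$. Then $\theta_T\ge y_T\ge0.9$ coordinatewise, so $f(\theta_T)\ge\lambda$, while $|\theta_1-\theta^*|^2=2$.

**(b)** Use (4), with $K$ a large integer, and put $Z=\delta K^4$. Up to and including the first time that $y_{t,j}>j\delta K^2$, coordinate $j$ has

$$d_{t,j}=\tau_t,\qquad y_{t,j}=Y_t:=\sum_{s<t}\Omega_s.$$

We claim that $\tau_t\le2K$ for $t\le\delta K^3/12$. Suppose $t^*$ is the first violation. For $t<t^*$ we have $Y_t\le Z/2$, so the last $K^2$ coordinates have not reached their walls.

A coordinate that first passes its wall before $t^*$ has speed $O(K)$ and lies within $O(K)$ of its minimizer. By (6) for that coordinate, its speed remains $O(K)$. Thus $|d_t|\lesssim K^2$ for $t<t^*$.

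Consider the $N=\lfloor8\delta K\rfloor\le K$ steps before $t^*$. On them $\tau_t\ge K$, so $Y$ advances by at least $K/4$ per step. For large $K$, some wall $j$ is therefore first passed at a time $s$ such that both $s$ and $s+1$ are among these steps.

If $g_{s,j}\ge LK/100$, put $t=s$. Otherwise $d_{s+1,j}\ge0.49K$, and (5) gives $y_{s+1,j}-y_{s,j}\ge K/10$. In that case put $t=s+1$. Either way, $d_{t,j}>0$ and $g_{t,j}\ge LK/100$.

Let $u$ be the unit vector whose last $K^2$ entries equal $1/K$. Then $u\cdot d_t\ge K^2$ and $u\cdot g_t=-K$. Projecting on coordinate $j$ and on $u$ gives

$$|\bar g_t+\bar d_t|\ge\max\big(cK/|g_t|,\;c-K/|g_t|\big)\gtrsim1.$$

So $\alpha_t\ge c_3$, with $c_3\in(0,1)$ independent of $\delta$. Choosing $\delta=c_3/16$ gives $\tau_{t^*}\le2K+N-c_3K<2K$, a contradiction. This proves the claim.

Finally, take $K\asymp T^{1/3}$ large enough that $T\le\delta K^3/12$. The last $K^2$ coordinates of $\theta_T$ are at most $Z/2$, so $f(\theta_T)-f^*\ge K^2Z/2$. Since $|\theta_1-\theta^*|^2\lesssim K^2Z^2$ and $Z\asymp T^{4/3}$, the bound follows. ∎

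## References

1. Alvarez, F.: On the minimizing property of a second order dissipative system in Hilbert spaces. SIAM J. Control Optim. **38**(4), 1102–1119 (2000)
2. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures. Birkhäuser, 2nd edn. (2008)
3. Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms. In: ICML, pp. 908–916 (2016)
4. Attouch, H., Boţ, R.I., Csetnek, E.R.: Fast optimization via inertial dynamics with closed-loop damping. arXiv:2008.02261 (2020)
5. Bao, C., Chen, L., Li, J., Sun, D.: On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546 (2026)
6. Barré, M., Taylor, A., d'Aspremont, A.: Complexity guarantees for Polyak steps with momentum. In: COLT (2020)
7. Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)
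8. Maier, S., Castera, C., Ochs, P.: Near-optimal closed-loop method via Lyapunov damping for convex optimization. arXiv:2311.10053 (2023)
9. Nesterov, Y.: A method for solving the convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR **269**, 543–547 (1983)
10. O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. **15**(3), 715–732 (2015)
11. Rashidi, Z., Ahmadi K. A., K., An, A., Wang, X.: Adaptive momentum coefficient for neural network optimization. In: ECML PKDD, pp. 35–51 (2020)
12. Su, W., Boyd, S., Candès, E.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. **17**(153), 1–43 (2016)
13. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Programming Study **3**, 145–173 (1975)
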